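# Bandit Convex Optimization: Tight Bounds for Strongly-Convex and Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bandit Convex Optimization (BCO) a learner sees a single value of each convex loss. For strongly-convex and smooth losses with condition number $\kappa$, over an $n$-dimensional set with a $\nu$-self-concordant barrier, Hazan and Levy proved a regret bound of $O(n\sqrt{(\nu+\kappa)T\log T})$. We prove the bound $O(n\sqrt{(\kappa+\log T)T})$ on every convex body. We also show that it is the minimax rate, up to a universal constant, for $n\ge3$, $2\le\kappa\le\sqrt n+\log T$ and $T\ge Cn^4$. The same algorithm does polynomially better on easier instances. It depends only on an average condition number, which can be $n$ times smaller than $\kappa$, and it adapts to the squared variation between consecutive losses.

## 1 Introduction

Online convex optimization models repeated decisions against an unknown sequence of convex losses. In its bandit version the learner observes only the loss that it suffers, so it must pay for any information about gradients.

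Hazan and Levy [13] studied bounded losses that are $\sigma$-strongly convex and $\beta$-smooth. With $\kappa=\beta/\sigma$, their regret is $O(n\sqrt{(\nu+\kappa)T\log T})$, where the barrier parameter $\nu$ is of order $n$ for general sets. Shamir's lower bound is $\Omega(n\sqrt T)$ [20]. The two bounds are separated by the barrier parameter, the condition number and a logarithm.

We determine the role of all three. On every convex body we obtain regret

$$O\Big(n\sqrt{\big(\bar\kappa+\log(eT/n^2)\big)\,T}\Big),$$

where $\bar\kappa\le\kappa$ is defined through the average eigenvalue of the Hessian instead of the largest. The barrier parameter disappears, and the logarithm is added to the condition number instead of multiplying it. We prove a lower bound for each summand. In particular, $O(\sqrt T)$ regret is impossible even on one fixed circular cone with fixed $\sigma$ and $\beta=2\sigma$.

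The algorithm also adapts to the sum $V$ of squared differences between consecutive losses. When $\bar\kappa$ and the scale parameters are constant, its regret is $O(n\sqrt{V\log T}+n^2\log T)$, without knowledge of $V$. The leading term is again optimal.

The method runs exponential weights with a barrier as its prior. The resulting densities vanish smoothly at the boundary, so their scores can serve as gradient estimators. This lets the learner explore well outside the Dikin ellipsoid. Our results concern regret, and we make no claim about running time.

| Result | Scope | Regret |
|---|---|---|
| Hazan and Levy [13] | $\nu$-self-concordant barrier | $O(n\sqrt{(\nu+\kappa)T\log T})$ |
| Ito [16] | interior optimum, fixed $\kappa$ | $\tilde O(n\sqrt T)$ |
| [4, 14] | all bounded convex losses | $\tilde O(n^{3/2}\sqrt T)$ |
| Shamir [20] | lower bound | $\Omega(n\sqrt T)$ |
| **Theorem 11** | every convex body | $O(n\sqrt{(\bar\kappa+\log T)T})$ |
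| **Corollary 14** | minimax, $2\le\kappa\le\sqrt n+\log T$ | $\Theta(n\sqrt{(\kappa+\log T)T})$ |

Table 1: Regret bounds for strongly-convex and smooth losses. The last row assumes $n\ge3$ and $T\ge Cn^4$.

Section 2 gives the setting and background. Section 3 develops the gradient estimator and the full-information method. Section 4 states and analyzes the main result and presents the lower bounds. Section 5 lists open questions. Deferred proofs are in Appendix A.

### 1.1 Prior work

Single-point gradient estimates entered BCO through [8], and barrier-based sampling through [1]. Hazan and Levy [13] let the sampling ellipsoid shrink as curvature accumulates, and we keep this principle. The closest improvement on their theorem is Ito's [16]. It gives $\tilde O(n\sqrt T)$ when the optimum is interior and $\tilde O(n^{3/2}\sqrt T)$ otherwise. Our use of exponential weights on quadratic surrogates follows that work.

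For general convex losses, $\tilde O(n^{3/2}\sqrt T)$ regret is attained in [4, 14]. Rajaraman and Han [19] proved a lower bound of $\tilde\Omega(n^{4/3}\sqrt T)$ by hiding a linear map in the loss. Our lower bound in $\kappa$ uses a quadratic form of their construction. As reported in [14], Gao and Gao [10] showed that $\sqrt{T\log T}$ is the adversarial rate for general convex losses on an interval. Our logarithmic lower bound holds for well-conditioned losses and carries the full factor $n$.

Differences of loss values are used with two-point feedback [2] and with residual feedback [22]. Trace conditions on the Hessian appear in offline zeroth-order optimization [21]. Our step size is of the self-confident type [3].

Lemma 7 bounds a Fisher information in terms of a covariance. A related bound, for convex-order minorants of general log-concave measures, appears in [23, Theorem 5.1]. We prove directly the version that we need. Applying the Brascamp–Lieb inequality to the entries of a Hessian is a device from the thin-shell work of Chen and Klartag; see [5].

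## 2 Setting and Background

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. Also $\|v\|_A=\sqrt{v^\top Av}$ and $[N]=\{1,\dots,N\}$. The vector $Z$ is standard Gaussian. The letters $C,c$ denote positive universal constants.

### 2.1 Bandit Convex Optimization

Let $\mathcal K\subset\mathbb R^n$ be compact and convex, with nonempty interior. An oblivious adversary fixes losses $f_1,\dots,f_T$. In round $t$ the player picks $z_t\in\mathcal K$ and observes only $f_t(z_t)$. The regret is

$$\mathrm{Regret}_T=\sum_{t=1}^Tf_t(z_t)-\min_{w\in\mathcal K}\sum_{t=1}^Tf_t(w).$$

Assume $|f_t|\le L$ on $\mathcal K$, and let $G$ bound $\|\nabla f_t\|$ on $\mathcal K$. We take $T\ge n^2$, since otherwise the trivial bound $2LT$ is at most $2nL\sqrt T$. Define

$$N=\lfloor T/2\rfloor,\qquad \lambda=\log\frac{eT}{n^2},\qquad v_k=\max_{\mathcal K}|f_{2k}-f_{2k-1}|^2,\qquad V=\sum_{k=1}^Nv_k .$$

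Then $V\le2L^2T$, and $V$ is at most the full variation $\sum_{t\ge2}\max_{\mathcal K}|f_t-f_{t-1}|^2$.

### 2.2 Strong Convexity and Smoothness

As in [13], the losses are $\sigma$-strongly convex and $\beta$-smooth on all of $\mathbb R^n$. Equivalently, their gradients are Lipschitz and $\sigma I\preceq\nabla^2f_t\preceq\beta I$ almost everywhere.

**Definition 1. (Average condition number)** The losses have average condition number at most $\bar\kappa$ if $\operatorname{tr}\nabla^2f_t\le B:=n\bar\kappa\sigma$ almost everywhere, for all $t$.

Always $\bar\kappa\ge1$, and $\bar\kappa=\kappa=\beta/\sigma$ is a valid choice. For regularized losses $\phi_t(u_t^\top x)+\frac\sigma2\|x\|^2$ with $\phi_t$ convex, one can take $\bar\kappa=1+(\kappa-1)/n$.

The trace bound makes each loss $f$ $B$-smooth. Gaussian integration by parts gives $\frac{d}{ds}\mathbf Ef(x+sZ)=s\,\mathbf E\operatorname{tr}\nabla^2f(x+sZ)$, so

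$$\mathbf Ef(x+sZ)\le f(x)+Bs^2/2. \tag{1}$$

### 2.3 Self-Concordant Barriers

A $\nu$-self-concordant barrier is a convex $C^3$ function $\mathcal R$ on $\operatorname{int}\mathcal K$ that tends to infinity at the boundary and satisfies

$$|\nabla^3\mathcal R(x)[h,h,h]|\le2\|h\|_x^3,\qquad |\nabla\mathcal R(x)^\top h|\le\sqrt\nu\,\|h\|_x ,$$

where $\|h\|_x=\|h\|_{\nabla^2\mathcal R(x)}$. We need the strong self-concordance of [17].

**Definition 2.** A $\nu$-self-concordant barrier is *admissible* if $\nu\le2n$ and, for all $x$ and $h$,

$$\big\|\nabla^2\mathcal R(x)^{-1/2}\,\nabla^3\mathcal R(x)[h]\,\nabla^2\mathcal R(x)^{-1/2}\big\|_F\le2\|h\|_x .$$

**Lemma 3.** *Every convex body has an admissible barrier.*

Appendix A.1 derives this from known properties of the canonical barrier [9, 15]. From now on $\mathcal R$ is admissible. The next bound is standard; see [13, Lemma 4].

**Lemma 4.** *For $x\in\operatorname{int}\mathcal K$, $w\in\mathcal K$ and $\delta\in(0,1]$, we have $\mathcal R((1-\delta)w+\delta x)-\mathcal R(x)\le\nu\log(1/\delta)$.*

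### 2.4 Log-Concave Densities

**Lemma 5.** *Let $X$ have density proportional to $e^{-\Phi}$ on $\operatorname{int}\mathcal K$, where $\Phi$ is $C^2$ and $\nabla^2\Phi\succeq aI$ with $a>0$. Let $\mu$ and $\Sigma$ be its mean and covariance.*

*(a) (Brascamp–Lieb [6]) For square-integrable $C^1$ functions $\phi$, $\operatorname{Var}\phi(X)\le\mathbf E[\nabla\phi^\top(\nabla^2\Phi)^{-1}\nabla\phi]$. In particular $\Sigma\preceq\mathbf E[(\nabla^2\Phi)^{-1}]\preceq I/a$.*

*(b) (Hargé [12]) For convex $\phi:\mathbb R^n\to\mathbb R$, $\mathbf E\phi(X-\mu)\le\mathbf E\phi(Z/\sqrt a)$.*

*(c) If $\|v\|_\Sigma\le1/2$, then $\log\mathbf Ee^{v^\top(X-\mu)}\le\|v\|_\Sigma^2$.*

*(d) If $\|x-\mu\|_{\Sigma^{-1}}\le1$, then $x\in\mathcal K$.*

Parts (c) and (d) are also known. Appendix A.2 gives a short derivation.

## 3 Gradient Estimation and Exponential Weights

### 3.1 Gradient Estimation

**Definition 6.** A *barrier density with curvature* $a>0$ is a density $q\propto e^{-\Phi}$ on $\operatorname{int}\mathcal K$, where $\Phi(x)=16\mathcal R(x)+\frac a2\|x\|^2+\theta^\top x$ for some $\theta\in\mathbb R^n$.

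**Score estimators:** The Cramér–Rao inequality gives $\mathbf E_q\|\nabla\Phi\|_\Sigma^2\ge n$. Barrier densities come within a constant of this value, whatever the shape of $\mathcal K$.

**Lemma 7.** *Let $q$ be a barrier density with covariance $\Sigma$. Then $\mathbf E_q[f\nabla\Phi]=\mathbf E_q\nabla f$ for every $f\in C^1(\mathbb R^n)$, and*

$$\mathbf E_q\|\nabla\Phi\|_\Sigma^2\le\tfrac32n .$$

Lemma 7 is proved in Appendix A.3.

**Bounded estimators:** The score $\nabla\Phi$ is unbounded. We therefore sample in proportion to its length, and add one atom to restore the mean $\mu$ of $q$. Put $M=\sqrt{6n}$ and

$$\omega(x)=\|\nabla\Phi(x)\|_\Sigma/M,\qquad p=\mathbf E_q\omega,\qquad b=\mathbf E_{X\sim q}[\omega(X)(X-\mu)].$$

Lemma 7 gives $\mathbf E_q\omega^2\le1/4$, so $p\le1/2$.

**Definition 8. (Probe)** A *probe* of $q$ is the following random pair $(Y,s)$. With probability $p$, draw $Y$ from the density $\omega q/p$ and set $s=\nabla\Phi(Y)/\omega(Y)$. Otherwise set $Y=\mu-b/(1-p)$ and $s=0$.

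**Lemma 9.** *Let $(Y,s)$ be a probe of a barrier density $q$ with curvature $a$. Let $f$ satisfy the assumptions of Sections 2.1 and 2.2, and put $\hat f(x)=\mathbf E_{X\sim q}f(x+X-\mu)$. Then:*

*(a) $Y\in\mathcal K$, $\|s\|_\Sigma\le M$, $\mathbf EY=\mu$, $\mathbf Es=0$ and $\mathbf E[f(Y)s]=\nabla\hat f(\mu)$.*

*(b) $\hat f$ is $\sigma$-strongly convex, and $0\le\hat f-f\le B/(2a)$.*

*(c) $\mathbf E[f(Y)-f(\mu)]\le B/a$ and $\mathbf E[(f(Y)-f(\mu))^2]\le(2G^2+4LB)/a$.*

Lemma 9 is proved in Appendix A.4.

### 3.2 Exponential Weights

Fix $\mu_0\in\mathcal K$, and set

$$k_0=n^2\bar\kappa,\qquad q_0\propto e^{-16\mathcal R},\qquad \ell_0(x)=\tfrac{\sigma k_0}2\|x-\mu_0\|^2 .$$

Given step sizes $\eta_k$ and vectors $g_k$, define for $k\ge1$

$$q_k\propto q_0\exp\Big(-\eta_k\sum_{j=0}^{k-1}\ell_j\Big),\qquad \ell_k(x)=g_k^\top(x-\mu_k)+\frac\sigma2\|x-\mu_k\|^2. \tag{2}$$

Here $\mu_k$ is the mean of $q_k$, and $\Sigma_k$ denotes its covariance. Each $q_k$ is a barrier density with curvature $a_k=\eta_k\sigma(k_0+k-1)$.

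**Lemma 10.** *Suppose that $\eta_1\ge\dots\ge\eta_N>0$ and $\eta_k\|g_k\|_{\Sigma_k}\le1/2$ for all $k$. Then for every density $q^*$ on $\mathcal K$,*

$$-\sum_{k=1}^N\mathbf E_{q^*}\ell_k\le\mathbf E_{q^*}\ell_0+\frac{\mathrm{KL}(q^*\|q_0)}{\eta_N}+\sum_{k=1}^N\eta_k\|g_k\|_{\Sigma_k}^2 .$$

This deterministic statement is proved in Appendix A.5.

## 4 Main Result

**Theorem 11.** *Let $\mathcal K\subset\mathbb R^n$ be any convex body, let $T\ge n^2$, and put $\lambda=\log(eT/n^2)$. Suppose the losses are $\sigma$-strongly convex and smooth, have average condition number at most $\bar\kappa$, and are bounded by $L$ in absolute value on $\mathcal K$. Then Algorithm 1 satisfies both*

$$\mathbf E[\mathrm{Regret}_T]\le C\,nL\sqrt{(\bar\kappa+\lambda)\,T} \tag{3}$$

*and*

$$\mathbf E[\mathrm{Regret}_T]\le C\,n\sqrt{V\Big(\lambda+\bar\kappa\log\frac{2eL^2T}{V}\Big)}+C\,n\Big(\frac{G^2}\sigma+n\bar\kappa L\Big)\lambda . \tag{4}$$

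*The first term of (4) is zero when $V=0$. The algorithm uses neither $V$ nor $G$.*

For $0<S\le2L^2T$ define

$$\Lambda(S)=\lambda+\bar\kappa\log\frac{2eL^2T}S,\qquad \psi(S)=\sqrt{S/\Lambda(S)},\qquad \Gamma(S)=\sqrt{S\Lambda(S)},$$

and let $\psi(0)=\Gamma(0)=0$. The function $\Lambda$ is decreasing, while $\psi$ and $\Gamma$ are increasing.

---

**Algorithm 1** Barrier exponential weights with paired rounds

**Input:** $T,L,\sigma,\bar\kappa$ and an admissible barrier $\mathcal R$. Set $S_0=0$.

For $k=1,\dots,N$:

1. Set $\eta_k=1/(4LM+\psi(S_{k-1}))$, and define $q_k$ by (2).
2. Draw a probe $(Y_k,s_k)$ of $q_k$.
3. Independently, let $(t,t')$ be a uniformly random ordering of $\{2k-1,2k\}$.
4. Play $Y_k$ in round $t$ and $\mu_k$ in round $t'$.
5. Set $r_k=f_t(Y_k)-f_{t'}(\mu_k)$, $g_k=r_ks_k$ and $S_k=S_{k-1}+r_k^2$.

If $T$ is odd, play any point of $\mathcal K$ in the last round.

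---

**Correctness:** All played points lie in $\mathcal K$ by Lemma 9(a), and each loss is evaluated once. Since $|r_k|\le2L$, we have $S_k\le4L^2k\le2L^2T$ and $\eta_k\|g_k\|_{\Sigma_k}\le1/2$. The step sizes do not increase, so Lemma 10 applies.

The $g_k$ are also bounded, so all expectations below exist. Indeed, bounds on $g_1,\dots,g_{k-1}$ confine the parameters of $q_k$ to a compact set, on which $\Sigma_k^{-1}$ is bounded.

### 4.1 Analysis

We may assume $T\ge2$. Let $w$ be the best point in hindsight, which is deterministic. Put $h_k=(f_{2k-1}+f_{2k})/2$, and let $\hat h_k$ be its smoothing by $q_k$ as in Lemma 9.

Let $\delta=n^2/T$ and $X^*=(1-\delta)w+\delta X_0$, where $X_0\sim q_0$ is independent of the algorithm. Write $q^*$ for the density of $X^*$. Averaging over the random orderings gives

$$
\begin{aligned}
\mathbf E[\mathrm{Regret}_T]\le2L
&+\textstyle\sum_k\mathbf E[h_k(Y_k)-h_k(\mu_k)] &&(5)\\
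&+2\textstyle\sum_k\mathbf E[h_k(\mu_k)-\hat h_k(\mu_k)] &&(6)\\
&+2\textstyle\sum_k\mathbf E[\hat h_k(X^*)-h_k(w)] &&(7)\\
&+2\textstyle\sum_k\mathbf E[\hat h_k(\mu_k)-\hat h_k(X^*)]. &&(8)
\end{aligned}
$$

We write $\mathbf E_k$ for expectation given the first $k-1$ pairs of rounds.

#### 4.1.1 The Exploration Terms

By Lemma 9(c), the sum (5) is at most $\mathbf E\sum_kB/a_k$. By Lemma 9(b), the sum (6) is nonpositive. Convexity gives $h_k(X^*)\le h_k(w)+2L\delta$, so Lemma 9(b) bounds (7) by $\mathbf E\sum_kB/a_k+2Ln^2$. Hence

$$(5)+(6)+(7)\le2Ln^2+2n\bar\kappa\,\mathbf E\sum_{k=1}^N\frac1{\eta_k(k_0+k-1)}. \tag{9}$$

#### 4.1.2 The Exploitation Term

The ordering is independent of the probe, and $\mathbf E_ks_k=0$. Therefore

$$\mathbf E_kg_k=\mathbf E_k[h_k(Y_k)s_k]=\nabla\hat h_k(\mu_k).$$

Strong convexity of $\hat h_k$ now gives $\hat h_k(\mu_k)-\hat h_k(x)\le-\mathbf E_k\ell_k(x)$ for each fixed $x$. So (8) is at most twice the expected left side of Lemma 10.

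Strong convexity at the midpoint of a diameter shows that $\sigma\operatorname{diam}(\mathcal K)^2\le16L$. Thus $\ell_0\le8Lk_0$ on $\mathcal K$. By a change of variables and Lemma 4,

$$\mathrm{KL}(q^*\|q_0)=n\log\tfrac1\delta+16\,\mathbf E[\mathcal R(X^*)-\mathcal R(X_0)]\le33n\lambda .$$

Finally, $\|g_k\|_{\Sigma_k}^2\le6nr_k^2$. We conclude that

$$(8)\le16n^2\bar\kappa L+66n\lambda\,\mathbf E\frac1{\eta_N}+12n\,\mathbf E\sum_k\eta_kr_k^2. \tag{10}$$

#### 4.1.3 Combining Regret Terms

Define

$$U=\sum_{k=1}^N\eta_kr_k^2,\qquad D=\frac\lambda{\eta_N}+\sum_{k=1}^N\frac{\bar\kappa}{\eta_k(k_0+k-1)},\qquad \mathcal H=\sum_{k=1}^N\frac1{k_0+k-1}.$$

Then $\mathcal H\le1+\log(1+T/n^2)\le2\lambda$. Since $k_0+k-1\ge\sqrt{k_0k}$, we also have $\mathcal H\le2\sqrt{T/k_0}$.

**Lemma 12.** *The following hold on every run.*

*(a) For every $A\subseteq[N]$, $\sum_{k\in A}\eta_kr_k^2\le L+4\Gamma\big(\sum_{k\in A}r_k^2\big)$.*

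*(b) $D\le4LM(\lambda+\bar\kappa\mathcal H)+2\Gamma(S_N)$.*

*(c) $\Gamma(S_N)\le2U+20n\bar\kappa L\lambda$.*

Lemma 12 is proved in Appendix A.6. By (9) and (10), the expected regret is at most $20n^2\bar\kappa L+66n\,\mathbf ED+12n\,\mathbf EU$. Parts (a) and (b) give

$$\mathbf E[\mathrm{Regret}_T]\le C\Big(n^2\bar\kappa L+n^{3/2}L(\lambda+\bar\kappa\mathcal H)+n\,\mathbf E\Gamma(S_N)\Big). \tag{11}$$

**Proof of (3).** If $T<n^2\bar\kappa$, the trivial bound $2LT$ suffices. Otherwise we bound the terms of (11) by

$$n^2\bar\kappa\le n\sqrt{\bar\kappa T},\qquad n^{3/2}\lambda\le\sqrt{n\lambda T},\qquad n^{3/2}\bar\kappa\mathcal H\le2\sqrt{n\bar\kappa T},\qquad \Gamma(S_N)\le L\sqrt{2T(\lambda+\bar\kappa)}.$$

The second inequality uses $n^2\lambda\le T$, and the last uses $S_N\le2L^2T$.

**Proof of (4).** Let $d_k=f_t(Y_k)-f_t(\mu_k)$, where $t$ is the round in which $Y_k$ is played. Then $|r_k|\le|d_k|+\sqrt{v_k}$. Take $A=\{k:r_k^2\le4v_k\}$. Outside $A$ we have $r_k^2\le4d_k^2$. Also $\sum_{k\in A}r_k^2\le\min\{4V,2L^2T\}$, so $\Gamma(\sum_{k\in A}r_k^2)\le2\Gamma(V)$. Lemma 12(a) yields

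$$U\le L+8\Gamma(V)+4\sum_k\eta_kd_k^2 .$$

The step size $\eta_k$ is known before pair $k$, so Lemma 9(c) gives

$$\mathbf E\sum_k\eta_kd_k^2\le\mathbf E\sum_k\frac{\eta_k(2G^2+4LB)}{a_k}=\Big(\frac{2G^2}\sigma+4n\bar\kappa L\Big)\mathcal H .$$

Insert these bounds into Lemma 12(c) and then into (11), using $\mathcal H\le2\lambda$. This proves Theorem 11. ∎

### 4.2 Tightness

Both lower bounds use an oblivious adversary, exact feedback and bounded losses.

**Theorem 13.** *Let $\epsilon\in(0,1]$. In each case below, every algorithm suffers the stated expected regret on some loss sequence with $L=5$ and $V\le2\epsilon^2T$.*

*(a) Let $n\ge3$ and $T\ge Cn^2$. On a truncated circular cone that depends only on $n$, with $\sigma=2/3$, $\beta=4/3$ and $G=4$,*

$$\mathbf E[\mathrm{Regret}_T]\ge c\,\epsilon\,n\sqrt{\lambda T}.$$

*(b) Let $C\le\kappa\le\sqrt n$ and $T\ge n^2\kappa^3$. On the unit ball, with $\beta=\kappa\sigma$ for some $\sigma$ determined by $n,T,\kappa,\epsilon$,*

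$$\mathbf E[\mathrm{Regret}_T]\ge c\,\epsilon\,n\sqrt{\kappa T}.$$

The proofs are in Appendices A.7–A.9. Let $\mathfrak R(n,T,\kappa)$ be the minimax expected regret for $L=1$ and $\beta=\kappa\sigma$, in the worst case over $\mathcal K$ and $\sigma$.

**Corollary 14.** *For $n\ge3$, $T\ge Cn^4$ and $2\le\kappa\le\sqrt n+\log T$,*

$$c\,n\sqrt{(\kappa+\log T)T}\le\mathfrak R(n,T,\kappa)\le C\,n\sqrt{(\kappa+\log T)T}.$$

*Proof.* Here $\lambda$ is of order $\log T$, so (3) is the upper bound. For the lower bound, apply Theorem 13 with $\epsilon=1$ and divide the losses by $5$. Part (a) supplies the term $\log T$. Part (b) supplies the term $\kappa'=\min\{\kappa,\sqrt n\}$, unless $\kappa'<C$, in which case (a) already covers it. Finally, $\kappa\le\kappa'+\log T$. ∎

Part (a) also shows that (4) is tight up to a constant, for the parameters listed there and every variation budget between $n^2\lambda$ and $T$.

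## 5 Summary and open questions

For strongly-convex and smooth losses, the minimax regret is of order $n\sqrt{(\kappa+\log T)T}$ throughout the range of Corollary 14. One algorithm attains this rate on every convex body, and also benefits from small average curvature and small variation.

Three questions remain open here. We do not determine the rate when $\kappa$ is much larger than $\sqrt n+\log T$; for $\bar\kappa$ well above $n$, the general bounds of [4, 14] are better than (3). We do not prove that the logarithm multiplying $\bar\kappa$ in the leading term of (4) is necessary. Finally, Algorithm 1 uses exact integrals and, for general bodies, a barrier defined by a differential equation. It would be useful to attain the same regret at the computational cost of [13].

## A Proofs

### A.1 Proof of Lemma 3

Consider the open cone in $\mathbb R^{n+1}$ generated by $\operatorname{int}\mathcal K\times\{1\}$. By [9, Theorems 1.3–1.5], it carries a smooth function $F$, the Cheng–Yau potential, with three properties:

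- It solves $\det\nabla^2F=e^{2F}$.
- It is an $(n+1)$-self-concordant barrier, and $F(tx)=F(x)-(n+1)\log t$.
- The Riemannian metric $\nabla^2F$ has nonpositive Ricci curvature.

Write derivatives as subscripts, sum over repeated indices, and raise indices with $(\nabla^2F)^{-1}$. The Ricci tensor of a Hessian metric is

$$\mathrm{Ric}_{ij}=\tfrac14\big(F_{iab}F_j{}^{ab}-F_{ij}{}^aF_{ab}{}^b\big).$$

Differentiating the determinant equation gives $F_{ab}{}^b=2F_a$. Homogeneity gives $F^a=-x^a$ and $F_{ija}x^a=-2F_{ij}$. Hence $F_{ij}{}^aF_{ab}{}^b=4F_{ij}$, and nonpositive Ricci curvature means

$$h^ih^jF_{iab}F_j{}^{ab}\le4F_{ij}h^ih^j .$$

This is the inequality of Definition 2 for $F$. Set $\mathcal R(x)=F(x,1)$, a barrier with $\nu=n+1\le2n$. Restricting a bilinear form to a subspace cannot increase its Hilbert–Schmidt norm, so $\mathcal R$ is admissible. ∎

### A.2 Proof of Lemma 5(c) and (d)

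Let $v\ne0$, $u=\|v\|_\Sigma$ and $\phi(t)=\log\mathbf Ee^{tv^\top(X-\mu)}$. A centered real log-concave variable $\xi$ satisfies $|\mathbf E\xi^3|\le2(\mathbf E\xi^2)^{3/2}$ [7]. Exponential tilts preserve log-concavity, so $|\phi'''|\le2(\phi'')^{3/2}$. Thus $(\phi'')^{-1/2}$ is $1$-Lipschitz, and

$$\frac{u^2}{(1+tu)^2}\le\phi''(t)\quad(t\ge0),\qquad \phi''(t)\le\frac{u^2}{(1-tu)^2}\quad(0\le t<1/u).$$

For $u\le1/2$, the upper bound gives $\phi(1)\le-u-\log(1-u)\le u^2$, which is (c). The lower bound gives

$$\max_{x\in\mathcal K}v^\top(x-\mu)\ge\lim_{t\to\infty}\phi'(t)\ge\|v\|_\Sigma .$$

Comparing support functions proves (d). ∎

### A.3 Proof of Lemma 7

**Boundary behavior.** Let $d(x)$ be the distance from $x$ to $\partial\mathcal K$. In this paragraph, implicit constants may depend on $\mathcal K$ and $\Phi$. We use two standard facts [18, Sections 4.1–4.2]:

- If $y\in\partial\mathcal K$, then $\|y-x\|_x\ge1$.
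- If $y\in\mathcal K$ and $\nabla\mathcal R(x)^\top(y-x)\ge0$, then $\|y-x\|_x\le\nu+2\sqrt\nu$.

The second fact applies to one of $x\pm h$ whenever $\|h\|\le d(x)$. Hence $\|\nabla^2\mathcal R\|=O(d^{-2})$, and consequently $\|\nabla\mathcal R\|=O(d^{-1})$.

Let $x_0$ minimize $\mathcal R$, let $x_1\in\partial\mathcal K$, and put $x_t=(1-t)x_0+tx_1$. The first fact gives $\frac{d^2}{dt^2}\mathcal R(x_t)\ge(1-t)^{-2}$, so $\mathcal R(x_t)\ge\mathcal R(x_0)-1-\log(1-t)$. Since $d(x_t)\ge(1-t)d(x_0)$, we obtain $q=O(d^{16})$.

It follows that $q$, extended by zero, is $C^2$ on $\mathbb R^n$. Also $H=\nabla^2\Phi$ is square-integrable under $q$, and $H^{-1}$ is bounded. The identities $\int\nabla(fq)=0$ and $\int\nabla^2q=0$ give the first claim and $\mathbf E[\nabla\Phi\nabla\Phi^\top]=\mathbf EH$. By Lemma 5(a), it remains to show

$$\operatorname{tr}\big(\mathbf E[H]\,\mathbf E[H^{-1}]\big)\le\tfrac32n. \tag{12}$$

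**Third derivatives.** Let $H_0=16\nabla^2\mathcal R\preceq H$. The matrix $H^{-1/2}H_0^{1/2}$ is a contraction, and $\nabla^3\Phi=16\nabla^3\mathcal R$. Admissibility therefore gives

$$\|H^{-1/2}\nabla^3\Phi[h]H^{-1/2}\|_F\le2\|h\|_x\le\tfrac12\|h\|_H. \tag{13}$$

Inequalities (12), (13) and Brascamp–Lieb are invariant under linear changes of coordinates. We choose coordinates in which

$$\mathbf EH=\mathbf E[H^{-1}]=:A.$$

To do so, first make $\mathbf EH=I$, then rotate to diagonalize $\mathbf E[H^{-1}]$, and finally rescale the axes.

**Variance bounds.** Apply Brascamp–Lieb to each entry of $H$ and sum. The resulting integrand is invariant under rotations, so at each point we may compute it in an eigenbasis of $H$. Let $\alpha_i$ be the eigenvalues, and put $t_{ijk}=\Phi_{ijk}/\sqrt{\alpha_i\alpha_j\alpha_k}$. This tensor is symmetric, and (13) gives $\sum_{j,k}t_{ijk}^2\le1/4$ for every $i$. The integrand is

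$$\sum_{i,j,k}\alpha_i\alpha_jt_{ijk}^2\le\sum_{i,j,k}\alpha_i^2t_{ijk}^2\le\tfrac14\|H\|_F^2 .$$

For the entries of $H^{-1}$, use $\partial_kH^{-1}=-H^{-1}(\partial_kH)H^{-1}$. The corresponding integrand is

$$\sum_{i,j,k}\frac{t_{ijk}^2}{\alpha_i\alpha_j}\le\tfrac14\|H^{-1}\|_F^2 .$$

For either sign we obtain

$$\mathbf E\|H^{\pm1}-A\|_F^2\le\tfrac14\big(\|A\|_F^2+\mathbf E\|H^{\pm1}-A\|_F^2\big),$$

so $\mathbf E\|H^{\pm1}-A\|_F^2\le\frac13\|A\|_F^2$. By Cauchy–Schwarz,

$$n=\mathbf E\operatorname{tr}(HH^{-1})=\|A\|_F^2+\mathbf E\operatorname{tr}\big((H-A)(H^{-1}-A)\big)\ge\tfrac23\|A\|_F^2 .$$

This is (12). ∎

### A.4 Proof of Lemma 9

**(a)** Cauchy–Schwarz gives $v^\top b\le\frac12\|v\|_\Sigma$ for every $v$, so $\|b\|_{\Sigma^{-1}}\le1/2$. The atom $y_0=\mu-b/(1-p)$ therefore lies in $\mathcal K$ by Lemma 5(d). By construction $\mathbf EY=\mu$ and $\|s\|_\Sigma\le M$. Lemma 7 gives

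$$\mathbf E[f(Y)s]=\mathbf E_q[f\nabla\Phi]=\mathbf E_q\nabla f=\nabla\hat f(\mu).$$

The same computation for a constant function gives $\mathbf Es=0$.

**(b)** Averages of translates preserve strong convexity. The lower bound is Jensen's inequality. The upper bound follows from Lemma 5(b) and (1).

**(c)** Write $f(x)-f(\mu)=l(x)+\rho(x)$ with $l(x)=\nabla f(\mu)^\top(x-\mu)$. For any $\phi\ge0$, Cauchy–Schwarz gives

$$\mathbf E\phi(Y)\le\tfrac12(\mathbf E_q\phi^2)^{1/2}+(1-p)\phi(y_0). \tag{14}$$

Since $\Sigma\preceq I/a$, we also have $(1-p)\|y_0-\mu\|^2\le2\|b\|^2\le1/(2a)$.

The function $\rho$ is nonnegative and $B$-smooth on $\mathbb R^n$, so $\|\nabla\rho\|^2\le2B\rho$. Part (b) gives $\mathbf E_q\rho\le B/(2a)$, and then Brascamp–Lieb gives $\operatorname{Var}_q\rho\le B^2/a^2$. Using (14) and $\rho(y_0)\le\frac B2\|y_0-\mu\|^2$,

$$\mathbf E\rho(Y)\le\Big(\frac{\sqrt5}4+\frac14\Big)\frac Ba\le\frac Ba .$$

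As $\mathbf El(Y)=0$, this is the first claim.

Lemma 5(b) gives $\mathbf E_ql^4\le3G^4/a^2$, so (14) gives $\mathbf E[l(Y)^2]\le2G^2/a$. On $\mathcal K$ the difference $d=l+\rho$ satisfies $|d|\le2L$. Hence

$$d^2=dl+d\rho\le\tfrac12d^2+\tfrac12l^2+2L\rho .$$

Thus $d^2\le l^2+4L\rho$, and the second claim follows. ∎

### A.5 Proof of Lemma 10

Let $W_k(\eta)=-\eta^{-1}\log\mathbf E_{q_0}\exp(-\eta\sum_{j=0}^k\ell_j)$. By the power mean inequality, $W_k$ is nonincreasing in $\eta$. Dropping the quadratic part of $\ell_k$ and using Lemma 5(c),

$$W_k(\eta_k)-W_{k-1}(\eta_k)=-\eta_k^{-1}\log\mathbf E_{q_k}e^{-\eta_k\ell_k}\ge-\eta_k\|g_k\|_{\Sigma_k}^2 .$$

Moreover $W_0(\eta_1)\ge0$, and $W_{k-1}(\eta_k)\ge W_{k-1}(\eta_{k-1})$ for $k\ge2$. Summing gives $W_N(\eta_N)\ge-\sum_k\eta_k\|g_k\|_{\Sigma_k}^2$. The lemma follows from the Gibbs variational inequality

$$W_N(\eta_N)\le\sum_{k=0}^N\mathbf E_{q^*}\ell_k+\mathrm{KL}(q^*\|q_0)/\eta_N. \qquad∎$$

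### A.6 Proof of Lemma 12

Define $\eta_{N+1}$ by the rule in Algorithm 1.

**(a)** First, $\sum_k(\eta_k-\eta_{k+1})r_k^2\le4L^2\eta_1\le L$. Let $S=\sum_{k\in A}r_k^2$; we may assume $S>0$. Since $\psi$ is increasing and $S_k\ge\sum_{j\in A,\,j\le k}r_j^2$,

$$\sum_{k\in A}\eta_{k+1}r_k^2\le\int_0^S\frac{dx}{\psi(x)}\le\Gamma(S)\int_0^1\frac{1+\frac12\log(1/u)}{\sqrt u}\,du=4\Gamma(S).$$

The second inequality uses $\Lambda(uS)\le\Lambda(S)(1+\log(1/u))$.

**(b)** The term $4LM$ in $1/\eta_k$ contributes $4LM(\lambda+\bar\kappa\mathcal H)$. For the rest, assume $S=S_N>0$ and let $x=S/(4L^2)\le N$. As $S_{k-1}\le\min\{S,4L^2k\}$ and $\Lambda$ is decreasing,

$$\psi(S_{k-1})\le\psi(S)\min\{1,\sqrt{k/x}\}.$$

Using $k_0+k-1\ge k$, the remaining contribution is at most

$$\psi(S)\Big(\lambda+\bar\kappa\int_0^N\min\Big\{\frac1u,\frac1{\sqrt{ux}}\Big\}du\Big)=\psi(S)\Big(\lambda+\bar\kappa\big(2+\log\tfrac Nx\big)\Big)\le2\Gamma(S).$$

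**(c)** Let $S=S_N$. There are three cases.

- If $S\le2L^2n^2$, then $\Gamma(S)\le\Gamma(2L^2n^2)\le2nL\sqrt{\bar\kappa\lambda}$.
- If $S>2L^2n^2$ and $\psi(S)\le4LM$, then $\Gamma(S)=\psi(S)\Lambda(S)\le8LM\bar\kappa\lambda\le20n\bar\kappa L\lambda$.
- If $\psi(S)>4LM$, then $U\ge\eta_{N+1}S\ge S/(2\psi(S))=\Gamma(S)/2$. ∎

### A.7 An Estimation Inequality

In both lower bounds the whole loss sequence is drawn before play begins. A bound on the average regret then yields a fixed bad sequence. Auxiliary symbols in the remaining subsections are local to each proof.

Let $\varphi(s)=\cos^2(\pi s/2)$ on $[-1,1]$, and zero elsewhere. This is a centered $C^1$ density with Fisher information $\int(\varphi')^2/\varphi=\pi^2$. We use the following form of the van Trees inequality [11].

**Lemma 15.** *Let $\xi\in\mathbb R^d$ have i.i.d. coordinates with Fisher information $I_0$. Independently, let $\zeta_1,\dots,\zeta_\tau$ be i.i.d. with Fisher information $I_1$. Assume that each of the two laws is Gaussian or a rescaling of $\varphi$. Let $o_t=F(z_t;\xi)+\zeta_t$, where $F$ is quadratic in $\xi$ and $z_t$ is a function of $o_1,\dots,o_{t-1}$. Then every estimator $\tilde\xi$ based on the observations satisfies*

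$$\mathbf E\|\tilde\xi-\xi\|^2\ge\frac{d^2}{dI_0+I_1\sum_t\mathbf E\|\nabla_\xi F(z_t;\xi)\|^2}.$$

*Here $F$, $z_t$ and $\tilde\xi$ may also depend on side variables independent of $(\xi,\zeta)$.*

*Proof.* We may assume that the expectations in the statement are finite. Given the side variables, the joint density of $(\xi,o)$ is $C^1$ in $\xi$, with compact support or Gaussian decay. Let $\Psi$ be its logarithmic gradient in $\xi$. Integration by parts gives $\mathbf E[(\tilde\xi-\xi)^\top\Psi]=d$.

The vector $\Psi$ is the prior score plus one martingale difference for each observation. These terms are orthogonal, so $\mathbf E\|\Psi\|^2$ equals the stated denominator. Cauchy–Schwarz completes the proof. ∎

### A.8 Proof of Theorem 13(a)

The construction has order $\lambda$ phases. Each phase presses the player harder against the curved boundary and hides a smaller displacement of the optimum. The player pays for a new estimation problem in every phase, while one comparator is good in all of them.

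**Construction.** Let $m=n-2$ and

$$\mathcal K=\{z=(a,b,x)\in\mathbb R\times\mathbb R\times\mathbb R^m:\ a,b\ge0,\ a+b\le1,\ \|x\|^2\le2ab\}.$$

This is a truncated circular cone contained in the unit ball.

Let $Q=400$, and let $c_0$ be a small universal constant. Let $J$ be the largest integer with $Q^{9J}\le c_0^4T/n^2$. For $T\ge Cn^2$ we have $J\ge1$ and $J\ge c\lambda$. Set

$$\tau=2\lfloor T/(2J)\rfloor,\qquad r=Q^{-J},\qquad \gamma=\epsilon/\sqrt\tau,\qquad \rho_j=\sqrt\gamma/(rQ^{j/2}).$$

Then $T\le2J\tau$. Since $2J\le Q^J$, we have $m^2/\tau\le c_0^4r^8$, and so $m\gamma\le c_0^2r^4$.

Draw $\xi_1,\dots,\xi_J\in\mathbb R^m$ with independent coordinates of density $\varphi$. Put $u_0=0$ and $u_j=u_{j-1}+\rho_j\xi_j$. Then $\|u_j\|\le\sqrt{m\gamma}/r\le c_0r$.

Let $z^\circ=(r,0,0)$. Take a smooth radial cutoff $\chi:\mathbb R^n\to[0,1]$ that equals $1$ for $\|z-z^\circ\|\le r/2$ and $0$ for $\|z-z^\circ\|\ge r$. It can be chosen with $\|\nabla\chi\|\le C/r$ and $\|\nabla^2\chi\|\le C/r^2$. Define

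$$l_j(z)=\tfrac a2\|u_j\|^2-u_j^\top x,\qquad F_j(z)=\tfrac12\|z-z^\circ\|^2+rQ^j\big(b+\chi(z)l_j(z)\big).$$

Phase $j$ has $\tau$ rounds with losses $f_t=F_j+\zeta_t$, where the $\zeta_t/\epsilon$ are independent with density $\varphi$. Any remaining rounds use the loss $\frac12\|z-z^\circ\|^2$.

**The losses are valid.** We have $rQ^j\le1$ and $\|\nabla l_j\|\le2c_0r$. On the support of $\chi$ we have $|l_j|\le4c_0r^2$. Thus $\chi l_j$, its gradient and its Hessian are all bounded by $Cc_0\le1/3$ on $\mathbb R^n$. This gives the stated $\sigma,\beta,L,G$. Since $\tau$ is even, no pair of rounds crosses a phase boundary, so $V\le2\epsilon^2T$.

**The comparator.** Take $w=r(1,\frac12\|u_J\|^2,u_J)\in\mathcal K$. Then $\chi(w)=1$, and

$$F_j(w)\le r^2\|u_J\|^2+\tfrac12r^2Q^j\|u_J-u_j\|^2 .$$

The $\xi_i$ are independent and centered, and $r^2\rho_i^2=\gamma Q^{-i}$. Hence

$$\mathbf EF_j(w)\le\frac{3m\gamma}{2(Q-1)}\le\frac{m\gamma}{200}.$$

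The same bound holds in the remaining rounds. The comparator's expected total loss is therefore at most $Jm\gamma\tau/100$.

**The player.** Fix a phase $j$ and write $\xi=\xi_j$. For $z\in\mathcal K$ put

$$\alpha(z)=\chi(z)a/r\in[0,2],\qquad \hat\xi(z)=(x/a-u_{j-1})/\rho_j .$$

When $a=0$ we have $\chi(z)=0$, and we set $\hat\xi=0$. For $a>0$, the cone constraint gives

$$b+l_j(z)\ge\tfrac a2\|x/a-u_j\|^2=\tfrac12a\rho_j^2\|\hat\xi-\xi\|^2 .$$

Using $b\ge\chi b$ and $rQ^j\rho_j^2=\gamma/r$, we obtain

$$F_j(z)\ge\tfrac12\|z-z^\circ\|^2+\tfrac12\gamma\alpha\|\hat\xi-\xi\|^2. \tag{15}$$

Direct differentiation gives $\nabla_\xi F_j(z)=\gamma\alpha(\xi-\hat\xi)$. With (15), this yields

$$\|\nabla_\xi F_j(z)\|^2\le4\gamma F_j(z). \tag{16}$$

Define $\tilde\xi(z)=\hat\xi(z)$ if $\|z-z^\circ\|\le r/2$, and $\tilde\xi(z)=0$ otherwise. In the first case $\alpha\ge1/2$. In the second, $F_j(z)\ge r^2/8\ge\gamma m/4$. In both cases,

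$$F_j(z)\ge\tfrac\gamma4\|\tilde\xi(z)-\xi\|^2. \tag{17}$$

Write the player's expected loss in this phase as $\sum_t\mathbf EF_j(z_t)=s\,m\gamma\tau$, where $s\ge0$. Apply Lemma 15 to each $\tilde\xi(z_t)$, with $I_0=\pi^2$ and $I_1=\pi^2/\epsilon^2$. The side variables are the player's randomness and all draws from earlier phases. By (16) and $\gamma^2\tau=\epsilon^2$,

$$\mathbf E\|\tilde\xi(z_t)-\xi\|^2\ge\frac m{\pi^2(1+4s)} .$$

Summing (17) over the phase gives $s(1+4s)\ge1/(4\pi^2)$, and hence $s\ge1/50$.

Losses in the remaining rounds are nonnegative. The expected regret is therefore at least

$$\frac{Jm\gamma\tau}{100}\ge\frac{\epsilon m}{100}\sqrt{JT/2}\ge c\,\epsilon n\sqrt{\lambda T}. \qquad∎$$

### A.9 Proof of Theorem 13(b)

Following the idea of [19], we penalize distance from the graph of a hidden matrix. This makes it expensive to learn a hidden linear term.

**Construction.** Let

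$$m=\lfloor n/200\rfloor,\qquad p=n-m,\qquad k=\kappa/500,\qquad \Delta=m\sqrt{k/T}.$$

The hypotheses ensure that $n$ is large, $1\le k\le\sqrt n$, $(m+1)/p\le1/100$ and $k\Delta\le1/200$.

Write $z=(x,y)\in\mathbb R^m\times\mathbb R^p$, and let $\mathcal K$ be the unit ball. Draw $\theta\sim\mathcal N(0,I/m)$ and, independently, a $p\times m$ matrix $W$ with i.i.d. $\mathcal N(0,1/p)$ entries. Define

$$P(z)=k\|y-Wx\|^2,\qquad F(z)=\Delta\big(P(z)+\tfrac12\|z\|^2-\theta^\top x\big).$$

By standard Gaussian concentration, the event

$$\mathcal E=\{\|W\|\le1.2,\ 0.9\le\|\theta\|^2\le1.1\}$$

has probability at least $1-Ce^{-cn}$. The adversary conditions on $\mathcal E$.

Let the $\zeta_t$ be independent standard Gaussians. Let $\phi_t(s)=\tanh(\zeta_t+s)$ for $|s|\le1/8$, continued by its tangent lines outside this interval. The losses are

$$f_t(z)=\epsilon\big(\phi_t(F(z))+\Delta\|z\|^2/80\big).$$

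**The losses are valid.** On $\mathcal E$ we have $\nabla^2F\preceq6k\Delta I$ and $\min_{\mathbb R^n}F\ge-1/8$. Also $|F|\le4k\Delta\le1/8$ on $\mathcal K$. As $F$ is a strictly convex quadratic,

$$\nabla F\nabla F^\top\preceq2\big(F-\min_{\mathbb R^n}F\big)\nabla^2F,$$

and the right side is at most $\frac12\nabla^2F$ wherever $F\le1/8$.

Moreover $0<\phi_t'\le1$ and $|\phi_t''|\le2\phi_t'$, with $\phi_t''=0$ beyond $1/8$. Hence $0\preceq\nabla^2(\phi_t\circ F)\preceq2\nabla^2F$ almost everywhere. We may take $\sigma=\epsilon\Delta/40$, and the losses are smooth with constant $(1+480k)\sigma\le\kappa\sigma$. Finally, $|f_t|\le2$ on $\mathcal K$ and $V\le2\epsilon^2T$.

**A Gaussian game.** We first drop the conditioning on $\mathcal E$ and let the player observe $o_t=F(z_t)+\zeta_t$. The given algorithm is fed $\epsilon(\tanh o_t+\Delta\|z_t\|^2/80)$, and is extended arbitrarily to histories on which it is undefined. On $\mathcal E$ this is exactly the original game.

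Let $\mathcal F$ be generated by all observations and the player's randomness. Define

$$\bar P=\frac1T\sum_t\mathbf EP(z_t),\qquad \bar W=\mathbf E[W\mid\mathcal F],\qquad \Sigma=\mathbf E[W^\top W\mid\mathcal F]-\bar W^\top\bar W\succeq0 .$$

**Learning $W$ is costly.** We have $\|\nabla_WF(z)\|_F^2\le4\Delta^2kP(z)$ on $\mathcal K$. Apply Lemma 15 to $W$, with $d=pm$, $I_0=p$, $I_1=1$ and $\theta$ among the side variables. Since $\mathbf E\|W\|_F^2=m$,

$$\mathbf E\|\bar W\|_F^2=m-\mathbf E\|W-\bar W\|_F^2\le\frac{4\Delta^2kT\bar P}{p^2}=\frac{4m^2k^2}{p^2}\bar P\le m\bar P .$$

The last step uses $k^2\le n$. Also $\mathbf E\|I-W^\top W\|_F^2=m(m+1)/p$, so $\mathbf E\|I-W^\top W\|_*\le m/10$. Therefore

$$\mathbf E\|I-\Sigma\|_*\le m/10+m\bar P. \tag{18}$$

**Learning $\theta$ is costly.** Put $A=\frac{\Delta^2}m\sum_tx_tx_t^\top$. Each $z_t$ is $\mathcal F$-measurable, so $\mathbf E[P(z_t)\mid\mathcal F]\ge k\,x_t^\top\Sigma x_t$. Summing over $t$ gives

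$$\mathbf E\operatorname{tr}(\Sigma A)\le m\bar P. \tag{19}$$

Given $W$, the observations form a Gaussian linear model in $\theta$. The posterior of $\theta$ given $(\mathcal F,W)$ thus has covariance $m^{-1}(I+A)^{-1}$. Let $\bar\theta$ be its mean. The positive semidefinite matrix $A(I+A)^{-1}$ is dominated by both $A$ and $I$. By (18) and (19),

$$\mathbf E\|\bar\theta\|^2=\frac1m\mathbf E\operatorname{tr}\big(A(I+A)^{-1}\big)\le\frac1m\mathbf E\big[\operatorname{tr}(\Sigma A)+\|I-\Sigma\|_*\big]\le2\bar P+0.1 .$$

Now $\mathbf E[\theta^\top x_t]=\mathbf E[\bar\theta^\top x_t]$ and $\frac12\|x_t\|^2-\bar\theta^\top x_t\ge-\frac12\|\bar\theta\|^2$. Consequently

$$\frac1{\Delta T}\sum_t\mathbf EF(z_t)\ge\bar P-\tfrac12\mathbf E\|\bar\theta\|^2\ge-0.05. \tag{20}$$

**The regret.** Let $z^*$ minimize $F$ over $\mathcal K$. Always $F(z^*)\le F(0)=0$. On $\mathcal E$, the point $w=\frac12(\theta,W\theta)$ lies in $\mathcal K$ and satisfies $F(w)\le-0.175\Delta$. For large $n$, (20) shows that

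$$R=\frac1{\Delta T}\sum_t\big(F(z_t)-F(z^*)\big)$$

has expectation at least $0.12$.

Since $0\le R\le k(1+\|W\|^2)+\frac12+2\|\theta\|$, Cauchy–Schwarz gives $\mathbf E[R\mathbf 1_{\mathcal E^c}]\le C\sqrt n\,e^{-cn}\le0.02$. Hence $\mathbf E[R\mid\mathcal E]\ge0.1$.

For $|s|\le1/8$, the derivative of $\mathbf E\tanh(\zeta_t+s)$ is at least $\Pr(|\zeta_t|\le7/8)\operatorname{sech}^2(1)\ge1/4$. The noise $\zeta_t$ is independent of $(z_t,\theta,W)$, and $F(z_t)\ge F(z^*)$. Comparing with $z^*$ gives

$$\mathbf E[\mathrm{Regret}_T\mid\mathcal E]\ge\epsilon\Delta T\Big(\frac1{40}-\frac1{80}\Big)=\frac{\epsilon m\sqrt{kT}}{80}\ge c\,\epsilon n\sqrt{\kappa T}. \qquad∎$$
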